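\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\md}{\mathrm{d}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ux}{\underline{x}}
\newcommand{\cP}{\mathcal{P}}
\allowdisplaybreaks

\title{Self-Enforcing Guarantees in Retirement Planning:\\ The Least Fine and a Sharp Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the retirement model of Ren, Wang, Wong and Yam, a fund manager must keep wealth above a floor and the benefit rate above a minimum. This article asks whether the floor can be replaced by a running fine, charged only while the fund is below it. We keep their assumptions (constant market coefficients and mortality, general utilities) and allow every bounded fine that is nondecreasing in the shortfall $s$. When the interest on the floor exceeds the minimum benefit, we characterize the fines under which the guaranteed strategy remains the manager's unique optimum, and we obtain two sharp thresholds. First, the least flat fine has a closed form in terms of the marginal value of wealth at the floor. Just below it, the gain from breaching the floor is quadratic. Second, a continuous fine can also work, but it must grow at least like $\sqrt s$. For large $M$, the fine $C\sqrt s+Ms$ works if and only if $C\ge C_*$, with $C_*$ explicit in the same terms. As $C\uparrow C_*$, the gain from breaching has the exact order $\exp(-\pi\sqrt{2C_*/(C_*-C)})$. We also show that both guarantees can be replaced by bounded fines if and only if the interest on the floor exceeds the minimum benefit. In the two calibrated scenarios of that kind, withholding two thirds of the management fee below the floor is enough.

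\smallskip\noindent\textbf{Mathematics Subject Classification:} 49L12; 91G05; 91G10; 93E20
\end{abstract}

\section{Introduction}
A minimum guarantee protects a retiree only if the person who runs the fund honors it. Models of pension funds usually secure this by assumption: a strategy that could take wealth below the solvency level is declared inadmissible; see \cite{DFG,RWWY}. A supervisor, however, cannot easily inspect a strategy. It is much easier to observe the value of the fund and to reduce the manager's pay while that value is too low. Such a sanction is limited in size, and it stops once the fund recovers. One would expect it to make a breach less likely without ruling it out.

We show that a limited sanction can rule out a breach entirely, and we determine how large and how steep it must be. The model of Ren, Wang, Wong and Yam \cite{RWWY} suggests this question because it contains both a wealth floor and a running utility from wealth-based fees, and it does not require that utility to be concave. One can therefore ask the fee to do the work of the floor.

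\subsection{A Model of Guarantees Enforced by Fines}
The manager chooses a benefit rate $b$ and a risk exposure $q$, which is the amount held in the risky asset times its volatility. The fund evolves according to
\begin{equation}\label{eq:X}
\md X(t)=\big(rX(t)+\theta q(t)-b(t)\big)\md t+q(t)\,\md W(t),\qquad X(0)=x,
\end{equation}
where $r$ is the interest rate net of fees and $\theta$ is the market price of risk. After the exponential lifetime of the retiree is integrated out, the problem of \cite{RWWY} reads
\begin{equation}\label{eq:V}
V(x):=\sup\Big\{\mE\int_0^\infty e^{-\delta t}\big(U_1(b)+U_2(X)\big)\md t:\ b\ge b_0,\ X\ge\ux\Big\}.
\end{equation}
Here $U_1$ is the utility of benefits, and $U_2$ collects the utilities of fees and bequest. The floor is $\ux:=\max\{\alpha x_0,\ell\}$, where $\alpha x_0$ is a fraction of the initial contribution and $\ell:=b_0/r$ is the capital needed to pay $b_0$ forever.

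Suppose that $\ux>\ell$. We remove the floor and keep only the requirement $X\ge\ell$, without which the minimum benefit cannot be paid. When the fund falls short of $\ux$ by $s$, the running utility of wealth is $U_2(\ux)-\psi(s)$. We call $\psi$ the fine; it is the total loss of running utility relative to its level at the floor. Writing $V_\psi$ for the new value function, the manager's gain from being allowed to breach is
\[
\Gamma(\psi):=V_\psi(\ux)-V(\ux)\ge0 .
\]
For which $\psi$ does the manager still choose the optimal strategy of \eqref{eq:V}? If $\psi$ is slightly too small, how large is $\Gamma(\psi)$?

\subsection{Related Works}
Di Giacinto, Federico and Gozzi \cite{DFG} study a pension fund with a solvency floor and a running utility of wealth. The paper \cite{RWWY} makes the benefit a control, admits general utilities, and constructs a classical solution with precise boundary behavior. We use that solution throughout. Both papers impose the floor as a constraint.

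The closest work on running fines is that of Bayraktar and Young \cite{BY}, who minimize the time that wealth spends below a level, and of Cohen and Young \cite{CY}, who allow a monotone penalty. Their penalties act where interest does not cover consumption, so no strategy can keep wealth above the penalized region. For terminal wealth, a flat fine is the Lagrangian form of the Value-at-Risk constraint of Basak and Shapiro \cite{BS}, under which the worst states are left uninsured. Karatzas, Lehoczky, Sethi and Shreve \cite{KLSS} determine when a payoff assigned at bankruptcy deters an investor from reaching it. There the process stops at the boundary, whereas our fund may cross the floor and return.

In optimal control, a penalty that reproduces a constraint at a finite weight is called exact. For deterministic problems, convergence under penalization by the distance to the constraint set is classical \cite{CDL}; see \cite{KJK} for a recent numerical treatment. Exactness holds under further hypotheses; see \cite{CCC,Dol}. Exact penalties with fractional exponents are also familiar in mathematical programming \cite{LPR}. Recent work on state constraints for diffusions \cite{DE,LT} treats problems whose value blows up at the boundary. We are not aware of an earlier computation, for a controlled diffusion, of the least exact running penalty or of the error just below it.

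Our local analysis borrows from the theory of Fisher--KPP fronts. The threshold $C_*$ arises from the linear equation that gives the minimal wave speed; see \cite{GK}. The weighted estimate in Proposition~\ref{prop:lower} follows the idea of the variational bounds of Benguria and Depassier \cite{BeD}. The exponentially small gain has the same origin as the cutoff correction of Brunet and Derrida \cite{BrD} and the near-critical survival probability in \cite{BBS}.

\subsection{Contributions}
\subsubsection{Results and Methodology}
All results hold under the assumptions of \cite{RWWY}, recalled in Assumption~\ref{ass}, and concern bounded fines that are nondecreasing in the shortfall. The first three require $\ux>\ell$. Let $A:=V'(\ux)$, and let $m>0$ be the excess of the interest $r\ux$ over the optimal benefit at the floor.

\begin{enumerate}
\item[(i)] \emph{A criterion.} If $\Gamma(\psi)=0$, then the guaranteed strategy is the unique optimum from every initial wealth $x\ge\ux$. Otherwise it is optimal from none. The first alternative holds exactly when a first-order inequality below the floor has a solution (Theorem~\ref{thm:criterion}).
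\item[(ii)] \emph{The least flat fine.} A constant fine $\Delta$ enforces the floor if and only if $\Delta\ge\Delta^*$, where $\Delta^*$ is given by \eqref{eq:Delta}. As $\Delta\uparrow\Delta^*$, the gain has order $(\Delta^*-\Delta)^2$ (Theorem~\ref{thm:flat}).
\item[(iii)] \emph{The square-root law.} Some multiple of $\psi$ enforces the floor if and only if $\psi(s)/\sqrt s$ stays away from zero as $s\downarrow0$. The sharp coefficient of $\sqrt s$ is
\[
C_*=2\theta A\sqrt m .
\]
For the fines $C\sqrt s+Ms$ with $M$ large, the gain vanishes to infinite order as $C\uparrow C_*$, and we find it up to constant factors (Theorem~\ref{thm:sqrt}).
\item[(iv)] \emph{Both guarantees.} The wealth and benefit floors can be replaced together by bounded fines if and only if $\ux>\ell$ (Theorem~\ref{thm:both}). This gives an economic meaning to the two boundary cases of \cite{RWWY}.
\end{enumerate}

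The main difficulty is that the reward is neither concave nor continuous, and the Hamilton--Jacobi--Bellman (HJB) equation degenerates at the point where the fine begins. We do not solve the penalized equation. Instead, we identify $V_\psi$ as the smallest concave supersolution. We then bound $\Gamma(\psi)$ from both sides by the error with which an inequality below the floor can be solved. These bounds lose only constant factors, which allows us to detect an exponentially small gain.

\subsubsection{Numerical Illustration}
The formula for $\Delta^*$ gives an upper bound that can be evaluated without solving a differential equation. For the first two scenarios of \cite{RWWY}, it shows that withholding two thirds and one half of the fee, respectively, enforces the floor. Their third scenario has $\ux=\ell$, and no bounded fines can replace its two guarantees.

\subsection{Outline}
Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:dp} proves the criterion. Sections~\ref{sec:flat} and~\ref{sec:sqrt} treat flat and square-root fines. Section~\ref{sec:both} removes both guarantees. Section~\ref{sec:num} applies the results to the calibration of \cite{RWWY}, and Section~\ref{sec:conc} concludes. Two probabilistic proofs are placed in the Appendix.

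\section{Problem Formulation}\label{sec:form}
Let $W$ be a Brownian motion with its augmented natural filtration, and let $r,\theta,\delta,b_0>0$. A strategy is a progressively measurable pair $(b,q)$ with $\int_0^T(|b|+q^2)\md t<\infty$ a.s.\ for every $T$. Strategies that agree $\md t\otimes\md\mathbb P$-a.e.\ are identified. As in \cite{RWWY}, \emph{Case I} means $\alpha x_0>\ell$, so that $\ux>\ell$, and \emph{Case II} means $\alpha x_0\le\ell$, so that $\ux=\ell$. The following hypotheses of that paper are in force throughout.

\begin{assumption}\label{ass}
There are $\gamma\in(0,1)$ and $K_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] $U_1\in C^3([b_0,\infty))$, $U_1>0$, $U_1''<0$, $U_1(\infty)=\infty$ and $0<U_1'(b)\le K_0b^{\gamma-1}$.
\item[(ii)] $U_2\in C^1([\ux,\infty))$, $U_2'>0$ and $0<U_2(x)\le K_0x^\gamma$. In Case I, $U_2'$ is locally Lipschitz. In Case II, $U_2$ is globally H\"older continuous with an exponent in $(0,\gamma]$.
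\item[(iii)] $\delta>r\gamma+\dfrac{\gamma\theta^2}{2(1-\gamma)}$.
\end{enumerate}
\end{assumption}

For $p>0$, set $D(p):=\max_{b\ge b_0}\{U_1(b)-bp\}$ and let $I(p)$ be the unique maximizer. The function $I$ is nonincreasing and locally Lipschitz, it equals $b_0$ for $p\ge U_1'(b_0)$, and $D'=-I$. Let $p_1>1$ and $-p_2<0$ be the roots of
\begin{equation}\label{eq:roots}
\tfrac12\theta^2p(p-1)+(r-\delta)p-r=0,\qquad\text{so that}\quad p_1p_2=2r/\theta^2 .
\end{equation}
The letter $K$ denotes a positive constant that depends only on the data of \eqref{eq:V} and may change from line to line. We write $F\asymp G$ if $F/G$ is bounded above and below by positive constants.

The next statement collects what we use from \cite{RWWY}; see Theorems 3.5, 3.7, 4.9, 4.11, 5.5 and 5.7 and Lemma B.1 there.

\begin{theorem}[Ren, Wang, Wong and Yam]\label{thm:RWWY}
The function $V$ belongs to $C([\ux,\infty))\cap C^3((\ux,\infty))$. On $(\ux,\infty)$ it satisfies $V'>0$, $V''<0$ and
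\begin{equation}\label{eq:hjb}
\delta V=D(V')+rxV'-\frac{\theta^2(V')^2}{2V''}+U_2 .
\end{equation}
Under the feedback $b^*=I(V')$, $q^*=-\theta V'/V''$, extended continuously to $\ux$ with $q^*(\ux)=0$, equation \eqref{eq:X} has a pathwise unique strong solution $X^*\ge\ux$ for every $x\ge\ux$. This strategy is optimal. In Case II, $V'(\ux+)=\infty$. In Case I, $V\in C^1([\ux,\infty))$ and
\[
A:=V'(\ux)\in(0,\infty),\qquad m:=r\ux-I(A)>0,\qquad \lim_{s\downarrow0}s\,V''(\ux+s)^2=\frac{\theta^2A^2}{4m}.
\]
\end{theorem}

We call this optimal strategy the \emph{guaranteed strategy}. In Case I, with $\beta:=\theta/\sqrt m$, the theorem gives
\begin{equation}\label{eq:bdry}
\delta V(\ux)=D(A)+r\ux A+U_2(\ux),\qquad A-V'(\ux+s)\sim\beta A\sqrt s\quad(s\downarrow0).
\end{equation}

\begin{definition}
In Case I, let $L:=\ux-\ell$. A \emph{schedule} is a nondecreasing function $\psi:(0,L]\to[0,\infty)$. Its reward is the nondecreasing function
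\[
u(x):=U_2(x)\quad(x\ge\ux),\qquad u(\ux-s):=U_2(\ux)-\psi(s)\quad(0<s\le L),
\]
and its value function is
\begin{equation}\label{eq:Vpsi}
V_\psi(x):=\sup\Big\{\mE\int_0^\infty e^{-\delta t}\big(U_1(b)+u(X)\big)\md t:\ b\ge b_0,\ X\ge\ell\Big\},\qquad x\ge\ell .
\end{equation}
The schedule is \emph{self-enforcing} if, for every $x\ge\ux$, the guaranteed strategy is the unique optimal strategy in \eqref{eq:Vpsi}.
\end{definition}

We need only an elementary part of the dynamic programming principle. If wealth takes one of finitely many values at a stopping time, then a strategy can be continued from that time by a nearly optimal strategy for the value reached. We refer to this as \emph{restarting}.

For $\ux\le a<x$, let $\tau_a$ be the first time at which $X^*$, started at $x$, reaches $a$, and put $\phi(x,a):=\mE[e^{-\delta\tau_a}]$. By the strong Markov property, the guaranteed strategy earns $V(x)-\phi(x,a)V(a)$ before $\tau_a$. Restarting at $\tau_a$ therefore yields
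\begin{equation}\label{eq:restart}
V_\psi(x)-V(x)\ge\phi(x,a)\big(V_\psi(a)-V(a)\big).
\end{equation}

\begin{lemma}\label{lem:hit}
In both cases, $\phi(x,a)>0$ whenever $V'(a)<\infty$. In Case I, $\phi(\ux+s,\ux)\ge1-K\sqrt s$ for all $s>0$.
\end{lemma}
The proof is given in Appendix~\ref{app:hit}.

\section{Dynamic Programming and the Enforcement Criterion}\label{sec:dp}
In Sections~\ref{sec:dp}--\ref{sec:sqrt} we are in Case I.

\subsection{Verification Theorem}
For a concave function $w$, let $w'$ be its right derivative and $w''$ the a.e.\ derivative of $w'$. A \emph{supersolution} is a concave function $w:(\ell,\infty)\to\mR$ such that, almost everywhere, $w'>0$, $w''<0$ and
\begin{equation}\label{eq:super}
\delta w\ge D(w')+rxw'-\frac{\theta^2(w')^2}{2w''}+u .
\end{equation}
In particular, a supersolution may have kinks.

\begin{theorem}[Verification theorem]\label{thm:ver}
For every schedule $\psi$, the restriction of $V_\psi$ to $(\ell,\infty)$ is the smallest supersolution. If $V_\psi=V$ on $[\ux,\infty)$, then $\psi$ is self-enforcing.
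\end{theorem}
The proof is given in Appendix~\ref{app:ver}. The value function is concave even when $u$ is not, because a very large exposure held for a very short time is almost a fair bet.

\subsection{Reduction to an Inequality below the Floor}
A \emph{profile} is a nondecreasing function $f:(0,L)\to(0,\infty)$ with $f'>0$ a.e. It represents the marginal value of wealth at shortfall $s$. Define
\begin{align}
Q(p)&:=D(p)-D(A)+r\ux(p-A),\nonumber\\
\cP[f](s)&:=\frac{\theta^2f(s)^2}{2f'(s)}+Q(f(s))-rsf(s)+\delta\int_0^sf(v)\,\md v .\label{eq:P}
\end{align}
The function $Q$ is convex with a locally Lipschitz derivative, $Q(A)=0$ and $Q'(A)=m$. If $w(\ux-s)=w(\ux)-\int_0^sf$, then by \eqref{eq:bdry} the inequality \eqref{eq:super} on $(\ell,\ux)$ is equivalent to
\begin{equation}\label{eq:left}
\cP[f]\le\psi+\delta\big(w(\ux)-V(\ux)\big)\quad\text{a.e.}
\end{equation}

\begin{proposition}\label{prop:red}
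There is $\varepsilon_0>0$ such that the following hold for every schedule $\psi$.
\begin{enumerate}
\item[(i)] The profile $f(s):=V_\psi'(\ux-s)$ satisfies
\[
\cP[f]\le\psi+\delta\Gamma(\psi)\ \text{ a.e.},\qquad f(0+)\ge A-K\sqrt{\Gamma(\psi)} .
\]
\item[(ii)] If $0\le\varepsilon\le\varepsilon_0$ and some profile $f$ satisfies
\[
\cP[f]\le\psi+\varepsilon\ \text{ a.e.},\qquad f(0+)\ge A-\sqrt\varepsilon ,
\]
then $V_\psi\le V+K\varepsilon$ on $[\ux,\infty)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Part (i).} By Theorem~\ref{thm:ver}, $f$ is a profile and satisfies \eqref{eq:left} with $w=V_\psi$. This is the first inequality. Write $\Gamma=\Gamma(\psi)$. For every $s>0$, concavity, \eqref{eq:restart} and Lemma~\ref{lem:hit} give
\[
f(0+)\ge\frac{V_\psi(\ux+s)-V_\psi(\ux)}{s}\ge\frac{V(\ux+s)-V(\ux)-K\Gamma\sqrt s}{s}\ge A-K\sqrt s-\frac{K\Gamma}{\sqrt s},
\]
where the last step uses \eqref{eq:bdry}. Take $s=\Gamma$ if $\Gamma>0$, and let $s\downarrow0$ otherwise.

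\textit{Part (ii).} By \eqref{eq:bdry}, we can fix $K_1$ and $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$,
\[
V'(\ux+K_1\varepsilon)\le A-\sqrt\varepsilon,\qquad \delta\big(V(\ux+K_1\varepsilon)-V(\ux)\big)\ge\varepsilon .
\]
Set $w(x):=V(x+K_1\varepsilon)$ for $x\ge\ux$, and $w(\ux-s):=w(\ux)-\int_0^sf$. The first inequality makes $w$ concave, and the second gives \eqref{eq:left}. On $(\ux,\infty)$, inequality \eqref{eq:super} follows from \eqref{eq:hjb} at $x+K_1\varepsilon$, because $V'>0$ and $U_2$ is increasing. Thus $w$ is a supersolution, and $V_\psi\le w\le V+AK_1\varepsilon$ on $[\ux,\infty)$.
\end{proof}

\begin{theorem}[Enforcement criterion]\label{thm:criterion}
Under Assumption~\ref{ass} and in Case I, the following are equivalent for a schedule $\psi$:
\begin{enumerate}
\item[(i)] $\psi$ is self-enforcing;
\item[(ii)] $V_\psi(x)=V(x)$ for some $x\ge\ux$;
\item[(iii)] $\Gamma(\psi)=0$;
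\item[(iv)] some profile $f$ satisfies $f(0+)\ge A$ and $\cP[f]\le\psi$ a.e.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). By \eqref{eq:restart} with $a=\ux$ and Lemma~\ref{lem:hit}, (ii) implies (iii). Proposition~\ref{prop:red}(i) shows that (iii) implies (iv). If (iv) holds, then Proposition~\ref{prop:red}(ii) with $\varepsilon=0$ gives $V_\psi=V$ on $[\ux,\infty)$, and Theorem~\ref{thm:ver} gives (i).
\end{proof}

\begin{remark}
A schedule that dominates a self-enforcing one is self-enforcing, and the fine is then never paid. If $\psi$ is not self-enforcing, then from every $x\ge\ux$, every strategy sufficiently close to optimal breaches the floor with positive probability.
\end{remark}

\section{The Least Flat Fine}\label{sec:flat}
\subsection{The Main Result for Flat Fines}
For $a>0$, define
\begin{equation}\label{eq:Delta}
F(a):=a\int_0^1\big[r\ux-I(a/v)\big]v^{p_2-1}\md v,\qquad \Delta^*:=F(A).
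\end{equation}
The ratio $F(a)/a$ is continuous and nondecreasing. Since $b_0\le I(A/v)\le I(A)$,
\begin{equation}\label{eq:Deltabounds}
\frac{Am}{p_2}\le\Delta^*\le\frac{A(r\ux-b_0)}{p_2}.
\end{equation}

\begin{theorem}\label{thm:flat}
Under Assumption~\ref{ass} and in Case I, the constant schedule $\psi\equiv\Delta$ is self-enforcing if and only if $\Delta\ge\Delta^*$. Moreover,
\[
\Gamma(\Delta)\asymp(\Delta^*-\Delta)^2\qquad\text{as }\Delta\uparrow\Delta^* .
\]
Consequently, $\Delta^*$ is the minimum of $\sup\psi$ over all self-enforcing schedules.
\end{theorem}

\begin{remark}
Dividing by $A$ converts utility into money at the margin. If the minimum benefit binds at the floor, that is, if $I(A)=b_0$, then the two bounds in \eqref{eq:Deltabounds} coincide. The least fine is then worth $(r\ux-b_0)/p_2$ per unit of time, an amount in which neither utility function appears.
\end{remark}

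\subsection{The Auxiliary Equation}
Under a flat fine the reward is constant below the floor. The auxiliary equation used in \cite{RWWY}, following \cite{BJP}, is then linear.

\begin{lemma}\label{lem:H}
Suppose that $F(a)>0$, and put $y:=1/a$. There is a $C^2$ bijection $H:(0,y]\to(\ell,\ux]$ with $H'>0$ and
\begin{equation}\label{eq:H}
\tfrac12\theta^2h^2H''+(r-\delta)hH'=rH-I(1/h).
\end{equation}
It can be chosen so that the profile $f_a(\ux-H(h)):=1/h$ satisfies
\[
f_a(0+)=a,\qquad\int_0^Lf_a<\infty,\qquad\cP[f_a]\equiv F(a)+Q(a).
\]
\end{lemma}

\begin{proof}
Set
\[
G(h):=\frac2{\theta^2}\int_0^1I\Big(\frac1{hv}\Big)v^{p_2-1}\md v=\frac2{\theta^2}h^{-p_2}\int_0^hI(1/v)v^{p_2-1}\md v .
\]
This function is $C^1$ and nondecreasing, and $hG'+p_2G=2I(1/h)/\theta^2$. By \eqref{eq:roots}, it equals $p_1\ell$ near $0$. Let $H$ solve
\[
hH'=p_1H-G,\qquad H(y)=\ux .
\]
Applying $h\frac{\md}{\md h}+p_2$ to this equation and using \eqref{eq:roots} gives \eqref{eq:H}. Evaluating it at $y$ gives $\frac12\theta^2H'(y)=F(a)>0$. Since $(h^{1-p_1}H')'=-h^{-p_1}G'\le0$, we have $H'>0$ on $(0,y]$. Near $0$, the function $H-\ell$ is a multiple of $h^{p_1}$. Hence $H$ maps onto $(\ell,\ux]$, and $\int_0^Lf_a=\int_0^yH'(h)h^{-1}\md h$ is finite because $p_1>1$.

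At $s=\ux-H(h)$ we have $f_a^2/f_a'=H'$, so that
\[
\cP[f_a]=\tfrac12\theta^2H'+D(1/h)+\frac{rH}{h}-D(A)-r\ux A+\delta\int_h^y\frac{H'(v)}{v}\,\md v .
\]
The derivative of the right-hand side vanishes by \eqref{eq:H}, and its value at $h=y$ is $F(a)+Q(a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:flat}}
\textbf{Step 1: Enforcement and the upper bound.} We have $\cP[f_A]\equiv\Delta^*$, so every $\Delta\ge\Delta^*$ is self-enforcing by Theorem~\ref{thm:criterion}. Now let $\Delta<\Delta^*$ be close to $\Delta^*$, and put $a:=A-2(\Delta^*-\Delta)/m$. Then $0<F(a)\le\Delta^*$, and $Q(a)\le\frac m2(a-A)=\Delta-\Delta^*$. Thus $\cP[f_a]\le\Delta$. Proposition~\ref{prop:red}(ii) with $\varepsilon=(A-a)^2$ gives $\Gamma(\Delta)\le K(\Delta^*-\Delta)^2$.

\medskip\noindent
\textbf{Step 2: The lower bound.} Let $0\le\Delta<\Delta^*$ and $\Gamma=\Gamma(\Delta)$. Take $H$ from Lemma~\ref{lem:H} with $a=A$, and put $w(\ux-s):=V(\ux)-\int_0^sf_A$. This function is bounded and $C^2$ on $(\ell,\ux]$. It satisfies \eqref{eq:super} with equality for the reward $U_2(\ux)-\Delta^*$.

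For $x=H(h_0)<\ux$, define
\[
h(t):=h_0\exp\big((r-\delta+\tfrac12\theta^2)t+\theta W(t)\big),\qquad\rho:=\inf\{t:h(t)=y\}.
\]
By It\^o's formula and \eqref{eq:H}, the process $X=H(h)$ solves \eqref{eq:X} up to $\rho$ with
\[
b=I(1/h)=I(w'(X)),\qquad q=\theta hH'(h)=-\theta w'(X)/w''(X).
\]
These controls maximize the Hamiltonian of $w$, and $b$ is bounded. It\^o's formula and bounded convergence therefore give
\[
w(x)=\mE\Big[\int_0^\rho e^{-\delta t}\big(U_1(b)+U_2(\ux)-\Delta^*\big)\md t+e^{-\delta\rho}V(\ux)\Big].
\]
By \eqref{eq:roots}, $e^{-\delta t}h(t)^{p_1-1}$ is a martingale, so $\varphi(x):=\mE[e^{-\delta\rho}]=(h_0/y)^{p_1-1}$. Using the same strategy under the fine $\Delta$ and restarting at $\rho$, we obtain
\[
V_\Delta(x)\ge w(x)+\Gamma\varphi(x)+\frac{\Delta^*-\Delta}{\delta}\big(1-\varphi(x)\big).
\]
The two sides agree at $x=\ux$. We compare their left derivatives there and use Proposition~\ref{prop:red}(i):
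\[
A-K\sqrt\Gamma\le V_\Delta'(\ux-)\le A-\Big(\frac{\Delta^*-\Delta}{\delta}-\Gamma\Big)\frac{p_1-1}{yH'(y)} .
\]
Hence $\Delta^*-\Delta\le K(\sqrt\Gamma+\Gamma)$. This proves that $\Gamma>0$ and gives the quadratic lower bound. The last assertion of the theorem follows because $\Gamma$ is nonincreasing in the schedule.\qed

\section{Continuous Fines and the Square-Root Law}\label{sec:sqrt}
\subsection{The Main Result for General Schedules}
A flat fine punishes an arbitrarily small shortfall in full. The next theorem describes how gradually a fine can be phased in.

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{ass} and in Case I, let $C_*:=2\theta A\sqrt m$.
\begin{enumerate}
\item[(i)] A schedule $\psi$ has a self-enforcing positive multiple if and only if
\[
\liminf_{s\downarrow0}\psi(s)/\sqrt s>0 .
\]
\item[(ii)] Every self-enforcing schedule satisfies $\limsup_{s\downarrow0}\psi(s)/\sqrt s\ge C_*$.
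\item[(iii)] There is $M_0>0$ such that, for each fixed $M\ge M_0$, the schedule $\psi_C(s):=C\sqrt s+Ms$, $C\ge0$, is self-enforcing if and only if $C\ge C_*$. Moreover,
\begin{equation}\label{eq:BKT}
\Gamma(\psi_C)\asymp\exp\Big(-\pi\sqrt{\frac{2C_*}{C_*-C}}\,\Big)\qquad\text{as }C\uparrow C_* .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
By (i), a fine proportional to the shortfall never enforces the floor, however large its slope. The term $Ms$ in (iii) deters deep shortfalls, as Theorem~\ref{thm:flat} requires. For example, if $I(A)=b_0$ and $2\theta p_2<\sqrt r$, then $C_*\sqrt L<\Delta^*$, and $C_*\sqrt s$ alone is not self-enforcing.
\end{remark}

\subsection{A Normal Form at the Floor}
Put $\xi:=\sqrt s$, and let a dot denote differentiation in $\xi$. To a profile $f$ we associate the function $z$ defined by
\begin{equation}\label{eq:z}
f(\xi^2)=\frac{A}{1-\beta z(\xi)} .
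\end{equation}
It is nondecreasing, with $\dot z>0$ a.e.\ and $\beta z<1$.

\begin{lemma}\label{lem:normal}
For a.e.\ $\xi\in(0,\sqrt{m/r})$,
\begin{equation}\label{eq:nlow}
\cP[f](\xi^2)\ge\frac{C_*}2\Big(z+\frac\xi{\dot z}\Big)-2rA\xi^2 .
\end{equation}
If in addition $|\beta z|\le\frac12$ on $(0,\xi]$, then
\begin{equation}\label{eq:nup}
\cP[f](\xi^2)\le\frac{C_*}2\Big(z+\frac\xi{\dot z}\Big)+K(z^2+\xi^2).
\end{equation}
\end{lemma}

\begin{proof}
Note that $m/r\le L$ and $C_*/2=\theta^2A/\beta=mA\beta$. From \eqref{eq:z},
\[
\frac{\theta^2f^2}{2f'}=\frac{C_*}2\,\frac\xi{\dot z},\qquad f-A=A\beta z+\frac{A\beta^2z^2}{1-\beta z}\ge A\beta z .
\]
Since $Q(f)\ge m(f-A)$ and $\beta z<1$, we have
\[
Q(f)-r\xi^2f\ge(m-r\xi^2)A\beta z-rA\xi^2\ge\frac{C_*}2z-2rA\xi^2 .
\]
Dropping the positive integral in \eqref{eq:P} gives \eqref{eq:nlow}. If $|\beta z|\le\frac12$, then $f\in[\frac23A,2A]$. On this interval $Q(f)\le m(f-A)+K(f-A)^2$, and \eqref{eq:nup} follows.
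\end{proof}

For the fine $cC_*\sqrt s$, the lemma leads to the model equation
\begin{equation}\label{eq:model}
z_0+\xi/\dot z_0=2c\,\xi .
\end{equation}
Set $\xi_*:=\min\{1/(4\beta),\frac12\sqrt{m/r}\}$ and fix $\xi_1\in(0,\xi_*]$. We construct an increasing solution on $[0,\xi_1]$ and denote its initial value by $-\zeta$.

For $c=1$, take $z_0(\xi)=\xi$ and $\zeta=0$. For $c\in[\frac12,1)$, write $c=\cos\omega$ with $\omega\in(0,\pi/3]$, and put
\[
\nu:=\sin\omega,\qquad v_1:=\frac{\pi-\omega}{\nu},\qquad\zeta:=\xi_1e^{-cv_1}.
\]
For $0\le v\le v_1$, define
\begin{equation}\label{eq:spiral}
\xi(v):=\frac\zeta\nu e^{cv}\sin(\nu v),\qquad k(v):=\frac{\md\xi}{\md v}=\frac\zeta\nu e^{cv}\sin(\nu v+\omega),\qquad z_0:=2c\xi-k .
\end{equation}
Then $k>0$ on $[0,v_1)$, $k(v_1)=0$, and $\xi$ increases from $0$ to $\xi_1$. We may therefore regard $v$, $k$ and $z_0$ as functions of $\xi$. Since $\md k/\md v=2ck-\xi$, we obtain $\dot z_0=\xi/k>0$ on $(0,\xi_1)$. Hence \eqref{eq:model} holds, and $z_0(0)=-\zeta$.

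As $c\uparrow1$, we have $\cot\omega=(2(1-c))^{-1/2}+o(1)$ and $\omega\cot\omega\to1$. For fixed $\xi_1$, this gives
\begin{equation}\label{eq:zeta}
\zeta^2=\xi_1^2\,e^{-2(\pi-\omega)\cot\omega}\asymp\exp\Big(-\pi\sqrt{\frac2{1-c}}\,\Big).
\end{equation}

The equation $\xi''-2c\xi'+\xi=0$ behind \eqref{eq:spiral} is the linearized Fisher--KPP wave equation at speed $2c$. Its solutions oscillate when $c<1$. The half-period is then long but finite, and it determines the size of $\zeta$.

\subsection{Matching Bounds for the Gain}
\begin{proposition}\label{prop:upper}
Take $\xi_1=\xi_*$. There is $M_0>0$ such that, for all $c\le1$ sufficiently close to $1$, every schedule with $\psi(s)\ge cC_*\sqrt s+M_0s$ on $(0,L]$ satisfies $\Gamma(\psi)\le K\zeta^2$.
\end{proposition}

\begin{proof}
By \eqref{eq:model}, $-\xi_*\le-\zeta\le z_0\le2\xi$. Hence $|\beta z_0|\le\frac12$ and $z_0^2\le\zeta^2+4\xi^2$. Define $f$ on $(0,\xi_*^2]$ by \eqref{eq:z} with $z=z_0$, and continue it linearly with slope one to $(0,L)$. On $(0,\xi_*^2)$, estimate \eqref{eq:nup} gives
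\[
\cP[f](s)\le cC_*\sqrt s+Ks+K\zeta^2 .
\]
On $(\xi_*^2,L)$, the function $\cP[f]$ is bounded uniformly in $c$, so the same estimate holds there with a larger $K$. Take $M_0$ to be this constant. Since $f(0+)\ge A-A\beta\zeta$, Proposition~\ref{prop:red}(ii) applies with $\varepsilon=K\zeta^2$ once $\zeta$ is small.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $M\ge0$ and $s_0\in(0,L]$. There is $\xi_1\in(0,\xi_*]$, independent of $c$, with the following property. For every $c\in[\frac12,1)$, every schedule with $\psi(s)\le cC_*\sqrt s+Ms$ on $(0,s_0]$ satisfies $\Gamma(\psi)\ge\zeta^2/K$.
\end{proposition}

\begin{proof}
Put $N:=2(M+2rA)/C_*$ and $\xi_1:=\min\{\xi_*,\sqrt{s_0},1/(448N)\}$. Let $f$ be the profile of Proposition~\ref{prop:red}(i), let $z$ be given by \eqref{eq:z}, and write $\Gamma=\Gamma(\psi)$. Since $\zeta\le\xi_*$, we may assume that $\Gamma$ is smaller than a fixed constant. Then $f(0+)\ge A-K\sqrt\Gamma\ge A/2$, and hence
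\begin{equation}\label{eq:z0}
z(0+)\ge-K\sqrt\Gamma .
\end{equation}

\textbf{Step 1: Linearization.} Set $d:=z-z_0-2\delta\Gamma/C_*$. By Proposition~\ref{prop:red}(i), \eqref{eq:nlow} and \eqref{eq:model},
\[
d+\frac\xi{\dot z}-\frac\xi{\dot z_0}\le N\xi^2\quad\text{a.e.\ on }(0,\xi_1).
\]
Convexity of the reciprocal gives $1/\dot z-1/\dot z_0\ge-\dot d/\dot z_0^2$. Since $\dot z_0=\xi/k$, it follows that
\begin{equation}\label{eq:lin}
d-\frac{k^2}{\xi}\,\dot d\le N\xi^2\quad\text{a.e.}
\end{equation}

\textbf{Step 2: An integrating factor.} Let $g:=ke^{-2cv}$, regarded as a function of $\xi$. It satisfies
\[
g(0)=\zeta,\qquad g(\xi_1)=0,\qquad\dot g=-g\xi/k^2 .
\]
Multiplying \eqref{eq:lin} by $-\dot g>0$ gives $\dot gd+g\dot d\ge N\xi^2\dot g$. The functions $g$ and $z_0$ are absolutely continuous on $[0,\xi_1]$. The function $z$ is bounded and nondecreasing on $(0,\xi_1]$, so the singular part of its derivative is nonnegative. Integration therefore yields
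\begin{equation}\label{eq:int}
-\zeta\,d(0+)\ge N\int_0^{\xi_1}\xi^2\dot g\,\md\xi=-2N\int_0^{\xi_1}\xi g\,\md\xi .
\end{equation}

\textbf{Step 3: A bound uniform in $c$.} With $n:=v_1-v$, formula \eqref{eq:spiral} gives
\[
ke^{-cv}=\zeta\,\frac{\sin(\nu n)}{\nu}\le\zeta n,\qquad \xi=\xi_1e^{-cn}\,\frac{\sin(\omega+\nu n)}{\nu}\le\xi_1(1+n)e^{-n/2}.
\]
Consequently,
\[
\int_0^{\xi_1}\xi g\,\md\xi=\int_0^{v_1}\xi\,(ke^{-cv})^2\md v\le\xi_1\zeta^2\int_0^\infty(1+n)n^2e^{-n/2}\md n=112\,\xi_1\zeta^2 .
\]
By \eqref{eq:int}, $d(0+)\le224N\xi_1\zeta\le\zeta/2$. This means that $z(0+)\le2\delta\Gamma/C_*-\zeta/2$. Together with \eqref{eq:z0}, it gives $\zeta\le K\sqrt\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sqrt}}
\textit{Part (ii).} If the upper limit is smaller than $C_*$, then Proposition~\ref{prop:lower} applies with $M=0$, some $c\in[\frac12,1)$ and some $s_0$. Hence $\Gamma(\psi)>0$.

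\medskip\noindent
\textit{Part (iii).} For $C\ge C_*$, Proposition~\ref{prop:upper} with $c=1$ gives $\Gamma(\psi_C)=0$. For $C<C_*$, part (ii) applies. Propositions~\ref{prop:upper} and~\ref{prop:lower} with $c=C/C_*$ use two values of $\xi_1$, neither of which depends on $c$. Thus \eqref{eq:BKT} follows from \eqref{eq:zeta}.

\medskip\noindent
\textit{Part (i).} If the lower limit is positive, then monotonicity gives $\inf_{(0,L]}\psi(s)/\sqrt s>0$. Some multiple of $\psi$ therefore dominates $C_*\sqrt s+M_0s$.

Conversely, let $\psi$ be self-enforcing, and take $f$ from Theorem~\ref{thm:criterion}(iv), so that $z\ge0$. Fix $s<m/r$ and put $P:=2(\psi(s)+2rAs)/C_*$. By \eqref{eq:nlow} and the monotonicity of $\psi$, we have $z<P$ and $\xi\le(P-z)\dot z$ for a.e.\ $\xi\in(0,\sqrt s)$. The function $-\frac12(P-z)^2$ is nondecreasing on this interval, so integration gives $s\le P^2$. In other words,
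\[
\psi(s)\ge\tfrac12C_*\sqrt s-2rAs,\qquad0<s<m/r .
\]
The lower limit is therefore positive for $\psi$ and for each of its positive multiples.\qed

\section{Fines for Both Guarantees and the Degenerate Case}\label{sec:both}
We now remove the benefit floor as well, and require only $b\ge0$ and $X\ge0$. A \emph{pair of bounded fines} is given by nondecreasing functions $u_1,u_2:[0,\infty)\to\mR$ that agree with $U_1$ on $[b_0,\infty)$ and with $U_2$ on $[\ux,\infty)$, respectively. Let $\widehat V$ be the value function for the running reward $u_1(b)+u_2(X)$.

\begin{theorem}\label{thm:both}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item[(i)] If $\alpha x_0>b_0/r$, there is a pair of bounded fines under which the guaranteed strategy is the unique optimal strategy for every $x\ge\ux$.
\item[(ii)] If $\alpha x_0\le b_0/r$, then every pair of bounded fines gives $\widehat V(x)>V(x)$ for every $x\ge\ux$.
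\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (i).} Let $f(s):=A(1+s/\ux)$ on $(0,\ux)$, and choose $B\ge0$ with $\cP[f]\le B$ on this interval. Set
\[
u_1(b):=U_1(b_0)-3A(b_0-b)\quad(b<b_0),\qquad u_2(x):=U_2(\ux)-B\quad(x<\ux).
\]
Put $w:=V$ on $[\ux,\infty)$ and $w(\ux-s):=V(\ux)-\int_0^sf$. Then $w$ is concave on $(0,\infty)$, satisfies \eqref{eq:super} with $u=u_2$, and has $0<w'\le2A$. For $0<p\le2A$, the maximum of $u_1(b)-bp$ over $b\ge0$ is still $D(p)$, and it is attained only at $I(p)$. Steps 2 and 3 of Appendix~\ref{app:ver} therefore apply to this $w$, with the same $D$ and $I$ and with $(0,0,u_1,u_2)$ in place of $(\ell,b_0,U_1,u)$. They give $\widehat V=V$ on $[\ux,\infty)$ and the uniqueness of the optimal strategy.

\textit{Part (ii).} Replacing $(X,b)$ by $(X+\ux,b+r\ux)$ shows that $\widehat V(x)\le V(x+\ux)<\infty$. The argument in Step 1 of Appendix~\ref{app:ver} shows that $\widehat V$ is concave on $(0,\infty)$. Its right derivative at the interior point $\ux$ is thus finite.

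Suppose that $\widehat V(a)=V(a)$ at some $a\ge\ux$. Since $\widehat V\ge V$, the right derivatives satisfy $V'(a)\le\widehat V'(a)\le\widehat V'(\ux)$. But $V'(\ux+)=\infty$, so $\widehat V>V$ on some interval $[\ux,\ux+s_0]$. Inequality \eqref{eq:restart} also holds for $\widehat V$, by the same restarting argument. Taking $a=\ux+s_0$ and using Lemma~\ref{lem:hit} extends the strict inequality to all larger $x$.
\end{proof}

\section{Numerical Illustration}\label{sec:num}
The baseline calibration in \cite[Section 6]{RWWY} has $r=0.049$, $\theta=0.135$, $\delta=0.082$ and $\gamma=0.2$. The fee rate is $\kappa_1=0.004$, the mortality rate is $\lambda=0.042$, and
\[
U_1(b)=\frac{b^\gamma}{\gamma},\qquad U_2(x)=\frac{(\kappa_1x)^\gamma}{\gamma}+\lambda\frac{x^\gamma}{\gamma}.
\]
Equation \eqref{eq:roots} gives $p_2\approx0.9629$. By \cite[Remark 3.4]{RWWY}, the value without guarantees is $\bar b\,x^\gamma/\gamma$, where
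\[
\kappa_1^\gamma+\lambda+(1-\gamma)\bar b^{\,\gamma/(\gamma-1)}=\Big(\delta-r\gamma-\frac{\gamma\theta^2}{2(1-\gamma)}\Big)\bar b .
\]
Substitution shows that $\bar b<11.55$. Combining \eqref{eq:Deltabounds}, \eqref{eq:bdry} and $D(A)\ge U_1(b_0)-b_0A$, we obtain
\begin{equation}\label{eq:apriori}
\Delta^*\le\frac{\delta V(\ux)-U_1(b_0)-U_2(\ux)}{p_2}\le\frac{11.55\,\delta\,\ux^\gamma/\gamma-U_1(b_0)-U_2(\ux)}{p_2}.
\end{equation}

Suppose that the manager receives only a share $\chi$ of the fee while $X<\ux$. The remainder goes to a third party, so the dynamics \eqref{eq:X} are unchanged. The resulting schedule satisfies
\[
\psi\ge\psi(0+)=(1-\chi^\gamma)(\kappa_1\ux)^\gamma/\gamma .
\]
Table~\ref{tab} compares this quantity with \eqref{eq:apriori}. By Theorem~\ref{thm:flat}, the stated fee cut is self-enforcing in both scenarios. Scenario 3 of \cite{RWWY} has $(b_0,\alpha x_0)=(0.04,0.8)$ and falls under Theorem~\ref{thm:both}(ii).

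\begin{table}[ht]
\centering
\caption{Fee cuts that enforce the wealth floor.}\label{tab}
\smallskip
\begin{tabular}{ccccc}
\hline
Scenario & $(b_0,\ux)$ & $\Delta^*$ is at most & Share $\chi$ & $\psi(0+)$ is at least\\
\hline
1 & $(0.035,\,0.95)$ & $0.293$ & $1/3$ & $0.323$\\
2 & $(0.035,\,0.80)$ & $0.194$ & $1/2$ & $0.205$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
In the model of \cite{RWWY}, the wealth floor need not be imposed when its interest exceeds the minimum benefit. A bounded running fine leads the manager to the same strategy, and the fine is never collected. The least flat fine is $\Delta^*$. A fine that is phased in must rise at least like the square root of the shortfall, with sharp coefficient $C_*$. The two thresholds differ in their sensitivity to error: a slightly insufficient flat fine leaves a quadratic gain from breaching, whereas a slightly insufficient fine $C\sqrt s+Ms$, with $M$ large, leaves an exponentially small one.

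Our proofs use constant coefficients and an unrestricted risk exposure. With age-dependent mortality, the marginal value at the floor would vary with time. With a leverage limit, $V_\psi$ need not be concave. The corresponding thresholds remain to be found.

\begin{thebibliography}{99}
\bibitem{BS} S. Basak and A. Shapiro. Value-at-risk-based risk management: optimal policies and asset prices. \emph{Review of Financial Studies}, 14:371--405, 2001.
\bibitem{BY} E. Bayraktar and V. R. Young. Optimal investment strategy to minimize occupation time. \emph{Annals of Operations Research}, 176:389--408, 2010.
\bibitem{BeD} R. D. Benguria and M. C. Depassier. Speed of fronts of the reaction-diffusion equation. \emph{Physical Review Letters}, 77:1171--1173, 1996.
\bibitem{BJP} A. Bensoussan, B.-G. Jang, and S. Park. Unemployment risks and optimal retirement in an incomplete market. \emph{Operations Research}, 64:1015--1032, 2016.
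\bibitem{BBS} J. Berestycki, N. Berestycki, and J. Schweinsberg. Survival of near-critical branching Brownian motion. \emph{Journal of Statistical Physics}, 143:833--854, 2011.
\bibitem{BrD} \'E. Brunet and B. Derrida. Shift in the velocity of a front due to a cutoff. \emph{Physical Review E}, 56:2597--2604, 1997.
\bibitem{CCC} P. Cannarsa, R. Capuani, and P. Cardaliaguet. $C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games. \emph{Mathematics in Engineering}, 1:174--203, 2019.
\bibitem{CDL} I. Capuzzo-Dolcetta and P.-L. Lions. Hamilton--Jacobi equations with state constraints. \emph{Transactions of the American Mathematical Society}, 318:643--683, 1990.
\bibitem{CY} A. Cohen and V. R. Young. Minimizing lifetime poverty with a penalty for bankruptcy. \emph{Insurance: Mathematics and Economics}, 69:156--167, 2016.
\bibitem{DE} T. De Angelis and E. Ekstr\"om. A class of stochastic control problems with state constraints. arXiv:2603.04880, 2026.
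\bibitem{DFG} M. Di Giacinto, S. Federico, and F. Gozzi. Pension funds with a minimum guarantee: a stochastic control approach. \emph{Finance and Stochastics}, 15:297--342, 2011.
\bibitem{Dol} M. V. Dolgopolik. Exact penalty functions for optimal control problems II: exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886, 2019.
\bibitem{GK} B. H. Gilding and R. Kersner. \emph{Travelling Waves in Nonlinear Diffusion-Convection Reaction}. Birkh\"auser, 2004.
\bibitem{KLSS} I. Karatzas, J. P. Lehoczky, S. P. Sethi, and S. E. Shreve. Explicit solution of a general consumption/investment problem. \emph{Mathematics of Operations Research}, 11:261--294, 1986.
\bibitem{KJK} Y. Kim, J. Jang, and Y. Kim. Penalty-uniform localization for state-constrained policy iteration. arXiv:2609.16829, 2026.
\bibitem{LT} M. Lise and N. Touzi. Singular backward SDEs for optimal control with state constraints. arXiv:2609.31487, 2026.
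\bibitem{LPR} Z.-Q. Luo, J.-S. Pang, and D. Ralph. \emph{Mathematical Programs with Equilibrium Constraints}. Cambridge University Press, 1996.
\bibitem{RWWY} Z. Ren, S. Wang, T. K. Wong, and S. C. P. Yam. Retirement planning with minimum guarantees for both beneficiaries and fund managers. arXiv:2610.06504, 2026.
\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
\end{thebibliography}

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:hit}}\label{app:hit}
Fix $x_1>x$, and let $\rho$ be the exit time of $X^*$ from $(a,x_1)$. Differentiating \eqref{eq:hjb} and applying It\^o's formula gives, before $\rho$,
\[
\md V'(X^*)=\big[(\delta-r)V'(X^*)-U_2'(X^*)\big]\md t-\theta V'(X^*)\,\md W .
\]
Hence $Y:=\log\big(V'(a)/V'(X^*)\big)$ satisfies
\[
\md Y=\Big(r-\delta+\frac{\theta^2}2+\frac{U_2'(X^*)}{V'(X^*)}\Big)\md t+\theta\,\md W .
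\]
The drift is bounded in absolute value by a constant $k_0$ that depends on $a$ and $x_1$. Choose $n>0$ with $\frac12\theta^2n^2\ge k_0n+\delta$, and put
\[
y_1:=\log\frac{V'(a)}{V'(x_1)},\qquad\Phi(y):=\frac{e^{-ny}-e^{-ny_1}}{1-e^{-ny_1}} .
\]
The process $e^{-\delta t}\Phi(Y(t))$, stopped at $\rho$, is a bounded submartingale. Since $\Phi(0)=1$ and $\Phi(y_1)=0$, we obtain $\phi(x,a)\ge\Phi(Y(0))>0$.

In Case I, take $a=\ux$, $x_1=\ux+1$ and $x=\ux+s$ with $s<1$. By \eqref{eq:bdry}, $Y(0)\le K\sqrt s$, and so $\Phi(Y(0))\ge1-K\sqrt s$. For $s\ge1$, the claimed bound holds with any $K\ge1$.\qed

\section{Proof of Theorem~\ref{thm:ver}}\label{app:ver}
Let $\mathbb Q_T$ be the equivalent measure under which $\widetilde W(t):=W(t)+\theta t$ is a Brownian motion on $[0,T]$. For a strategy admissible in \eqref{eq:Vpsi}, the process $e^{-rt}(X-\ell)$ is a nonnegative local supermartingale under $\mathbb Q_T$. Hence $X=\ell$ and $b=b_0$ after the first time $\tau$ at which $X$ reaches $\ell$, as in \cite[Lemma 3.1]{RWWY}. Put
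\[
v_\ell:=\big(U_1(b_0)+u(\ell)\big)/\delta .
\]
The running reward is at least $\delta v_\ell$, with equality after $\tau$.

\medskip\noindent
\textbf{Step 1: $V_\psi$ is a supersolution.} Replacing $(X,b)$ by $(X+L,b+rL)$ shows that $v_\ell\le V_\psi(x)\le V(x+L)<\infty$. Let $\ell<x_1<x<x_2$. Use constant controls $b\ge b_0$ and $q\ne0$ until the exit time $\rho$ from $(x_1,x_2)$, and then restart. This gives
\begin{equation}\label{eq:dpp}
V_\psi(x)\ge\mE\Big[\int_0^\rho e^{-\delta t}\big(U_1(b)+u(X)\big)\md t+e^{-\delta\rho}V_\psi(X(\rho))\Big].
\end{equation}
For large $q$, the drift of $X^2$ is at least $q^2/2$ before $\rho$, so $\mE[\rho]=O(q^{-2})$. The drift of $X$ is $O(q)$, and therefore $\mE[X(\rho)]\to x$ as $q\to\infty$. In this limit \eqref{eq:dpp} becomes
\[
V_\psi(x)\ge\frac{x_2-x}{x_2-x_1}V_\psi(x_1)+\frac{x-x_1}{x_2-x_1}V_\psi(x_2).
\]
Thus $V_\psi$ is concave. Since $V_\psi(x)\ge U_1(rx)/\delta$ for $x\ge\ux$, it is unbounded above, and so $V_\psi'>0$.

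At almost every $x$, the function $u$ is continuous and $V_\psi'$ is differentiable. Fix such an $x$ and $\epsilon>0$. Near $x$, the function $V_\psi$ lies above the quadratic polynomial with the same value and slope at $x$ and with second derivative $V_\psi''(x)-\epsilon$. Insert this polynomial in \eqref{eq:dpp} and apply Dynkin's formula. Divide by $\mE\int_0^\rho e^{-\delta t}\md t$, shrink the interval to $x$, and let $\epsilon\downarrow0$. We obtain
\[
\delta V_\psi(x)\ge U_1(b)+u(x)+(rx+\theta q-b)V_\psi'(x)+\tfrac12q^2V_\psi''(x)
\]
for all $b\ge b_0$ and $q\ne0$. Since $\theta V_\psi'(x)>0$, this forces $V_\psi''(x)<0$. Maximizing over $b$ and $q$ gives \eqref{eq:super}.

\medskip\noindent
\textbf{Step 2: Every supersolution $w$ dominates $V_\psi$.} Let $\mathcal N$ be a Borel null set outside which $w''$ exists, is negative and satisfies \eqref{eq:super}. The function $w'$ is right-continuous and $u$ is nondecreasing. Taking limits from the right, we therefore have at \emph{every} $x>\ell$
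\begin{equation}\label{eq:first}
\delta w(x)\ge D(w'(x))+rxw'(x)+u(x)\ge\delta v_\ell .
\end{equation}

Fix an admissible strategy from $x>\ell$, with expected reward $J$, and let $\tau_n$ be the first time at which $X\le\ell+1/n$. By the occupation times formula, $q=0$ a.e.\ on $\{X\in\mathcal N\}$. Apply the It\^o--Tanaka formula \cite[Section VI.1]{RY} to the process $-X$, so that the right derivative of $w$ appears. Up to $\tau_n$,
\[
\md w(X)=w'(X)\,\md X+\tfrac12q^2w''(X)\mathbf 1_{\{X\notin\mathcal N\}}\md t-\md\Lambda ,
\]
where the nondecreasing process $\Lambda$ comes from the singular part of the second derivative of $w$. Define the nonnegative process
\[
R:=D(w'(X))-U_1(b)+bw'(X)+\tfrac12|w''(X)|\Big(q+\frac{\theta w'(X)}{w''(X)}\Big)^2\mathbf 1_{\{X\notin\mathcal N\}} .
\]
Use \eqref{eq:super} outside $\mathcal N$ and \eqref{eq:first} on $\mathcal N$. It follows that
\[
e^{-\delta t}w(X(t))+\int_0^te^{-\delta s}\big(U_1(b)+u(X)+R\big)\md s,
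\]
stopped at $\tau_n$, is a local supermartingale. It is bounded below, and hence it is a supermartingale. Since $w\ge v_\ell$,
\[
w(x)\ge v_\ell+\mE\int_0^{t\wedge\tau_n}e^{-\delta s}\big(U_1(b)+u(X)-\delta v_\ell+R\big)\md s .
\]
The integrand is nonnegative, and the running reward equals $\delta v_\ell$ after $\tau$. Letting $t,n\to\infty$ gives
\begin{equation}\label{eq:slack}
w(x)\ge J+\mE\int_0^\tau e^{-\delta s}R(s)\,\md s .
\end{equation}
In particular, $w\ge V_\psi$.

\medskip\noindent
\textbf{Step 3: Uniqueness of the optimal strategy.} Suppose that a supersolution $w$ equals $V$ on $[\ux,\infty)$; under the hypothesis of the theorem, we can take $w=V_\psi$. By \eqref{eq:slack}, the guaranteed strategy is optimal from every $x\ge\ux$. Choose $\mathcal N\subset(\ell,\ux]$ with $\ux\in\mathcal N$, and consider any optimal strategy from $x\ge\ux$. Then $R=0$ a.e.\ before $\tau$. Hence $b=I(w'(X))$ before $\tau$, and $q=q^*(X)$ on $\{X\ge\ux\}$.

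By Theorem~\ref{thm:RWWY}, $q^*(x)^2\le K(x-\ux)$ near $\ux$. The right local time of $X$ at $\ux$ therefore vanishes:
\[
\lim_{\epsilon\downarrow0}\frac1\epsilon\int_0^t\mathbf 1_{\{\ux\le X<\ux+\epsilon\}}q^2\,\md s\le K\lim_{\epsilon\downarrow0}\int_0^t\mathbf 1_{\{\ux<X<\ux+\epsilon\}}\md s=0 .
\]
By Tanaka's formula, the shortfall $S:=(\ux-X)^+$ satisfies
\[
\md S=\mathbf 1_{\{X\le\ux\}}\big[(b-rX)\md t-q\,\md\widetilde W\big],\qquad S(0)=0 .
\]
On $\{X\le\ux\}$ we have $b\le I(A)<r\ux$, because $w'(X)\ge A$ before $\tau$ and $b=b_0$ afterwards. Thus $b-rX\le rS$ on this set. It follows that $e^{-rt}S$ is a nonnegative local supermartingale under $\mathbb Q_T$ that starts at zero, and so $S\equiv0$.

Consequently, $X\ge\ux$ and $(b,q)=(b^*(X),q^*(X))$. The pathwise uniqueness in Theorem~\ref{thm:RWWY} gives $X=X^*$.\qed

\end{document}
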